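# The possible shapes of stationary mean-field chaos in random networks with cell-type-specific connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random network has several cell types, its matrix of connection variances can contain cycles and have complex eigenvalues. We ask whether this can give the chaotic activity a rhythm, and more generally which autocorrelations it can produce. We study the stationary mean-field equations for leaky rate units with an irreducible variance matrix and nonconstant, nondecreasing transfer functions that are not all affine. We prove that every solution is either almost periodic or, up to a constant, an exponentially decaying mixture of centered Gaussians. In the second case the power spectrum of every type is strictly decreasing, with no peak or line at a nonzero frequency. For tanh networks without input, such solutions exist exactly when the leading eigenvalue exceeds one. After a rescaling of time they approximate every Gaussian mixture, even if all other eigenvalues are close to zero.

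---

Aljadeff, Stern and Sharpee [1] extended the mean-field theory of random neural networks [2] to $D$ cell types. The connectivity enters through a nonnegative $D\times D$ matrix $M$, and chaos sets in when its leading eigenvalue $\Lambda_1$ passes 1. They described the resulting activity by autocorrelation "modes" attached to the eigenvectors of $M$ (see also [3]), but left open what these functions can look like. A ring of types gives $M$ complex eigenvalues, and a nonlinearity moves power between frequencies. One might therefore expect some wiring of the types to sustain a noisy oscillation.

For one type, the autocorrelation obeys Newton's equation in a potential, and its monotone decay can be read from the phase portrait [2,4]. Its high-frequency tail has also been studied [5]. For several types the equations are in general not conservative, and they have been treated near the transition [6] or numerically [7,8]. Spectral peaks are known to occur when single neurons are themselves resonant [9].

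We show that the wiring of leaky units cannot produce such a peak in a stationary state. Unless the activity is almost periodic, every autocorrelation is a scale mixture of Gaussians. To our knowledge this form is new even for one type. We then prove that such states exist throughout the chaotic phase of the model of [1], and that they approximate every Gaussian mixture after a rescaling of time. This determines the closure of the set of possible shapes.

***Stationary states.***— We allow a somewhat wider model than [1]. A neuron $i$ of type $c$ obeys

$$\theta_c\dot x_i=-x_i+\sum_jJ_{ij}\phi_{d_j}(x_j)+I_i+\sigma_c\zeta_i(t),$$

where $d_j$ is the type of neuron $j$ and $\theta_c>0$. The weights are independent and centered, with variances $g_{cd}^2/N$. The static inputs $I_i$ are centered Gaussians of variance $s_c^2\ge0$, and the $\zeta_i$ are independent white noises with amplitudes $\sigma_c\geq0$. Type $d$ makes up a fraction $\alpha_d$ of the network, and $M_{cd}=\alpha_dg_{cd}^2$. We assume throughout:

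- $M$ is nonzero and irreducible, so each type influences every type through some path.
- Each $\phi_d$ is nondecreasing, nonconstant and polynomially bounded, and at least one is not affine.

The model of [1] has $\phi_d=\tanh$, $\theta_c=1$ and $s_c=\sigma_c=0$. We call it the *standard model*.

Mean-field theory represents type $d$ by a centered stationary Gaussian process $\xi_d$ with autocorrelation $\Delta_d$. Writing $C_d(\tau)=\langle\phi_d(\xi_d(0))\phi_d(\xi_d(\tau))\rangle$, the self-consistency condition is

$$\Delta_c=K_c*\sum_dM_{cd}C_d+s_c^2+\sigma_c^2K_c,\qquad K_c(\tau)=\frac{e^{-|\tau|/\theta_c}}{2\theta_c}.\tag{1}$$

All our results concern Eq. (1). A *state* is a solution whose components are real, continuous and positive definite. It is almost periodic if all its spectral measures consist of atoms, as for the static and periodic solutions of [2]. Otherwise we call it *irregular*. No decay is assumed, so an irregular state might a priori have spectral lines on a continuous background, or a singular continuous spectrum.

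**Theorem 1.** *Under the assumptions above, every irregular state has the form*

$$\Delta_c(\tau)=p_c+\int_0^\infty e^{-\tau^2/2T^2}\,\mu_c(dT),\tag{2}$$

*where $p_c\ge0$ and $\mu_c$ is a nonzero finite positive measure on $(0,\infty)$. The integral decays exponentially in $|\tau|$. The same holds for the rate autocorrelations $C_c$. In the standard model, with or without white noise, $p_c=0$.*

Apart from the static part, the power spectrum is therefore $\sqrt{2\pi}\int Te^{-\omega^2T^2/2}\mu_c(dT)$, which is strictly decreasing in $|\omega|$.

The right side of Eq. (1) visibly preserves functions of the form (2). This does not prove the theorem, because Eq. (1) has many solutions and we must treat all irregular ones.

We first remove the constant. Write $u\succeq v$ if every entry of $u-v$ is positive definite, and $u\ge v$ for the pointwise order. Let $q_d=\Delta_d(0)$. If $q_d>0$, the Hermite expansion of $\phi_d$ gives

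$$C_d=f_d(\Delta_d),\qquad f_d(x)=\sum_{k\ge0}b_{dk}x^k,\qquad b_{dk}\ge0,$$

with absolute convergence for $|x|\le q_d$. Monotonicity of $\phi_d$ implies $b_{d1}>0$. It also makes $f_d$ nondecreasing on $[-q_d,q_d]$, by Price's formula $f_d'=\langle\phi_d'\phi_d'\rangle$ [10], applied after smoothing if necessary. Since $\Delta_c\succeq M_{cd}b_{d1}K_c*\Delta_d$, irreducibility gives $q_c>0$ for all $c$ in an irregular state.

Let $m_c$ be the spectral mass of $\Delta_c$ at frequency zero. Equation (1) gives $m\ge Mf(m)+s^2$. Iterating $p\mapsto Mf(p)+s^2$ from zero thus yields a fixed point $p\le m$, and $p=0$ for tanh with $s=0$. Then $\rho=\Delta-p$ is positive definite and

$$\rho=K*MF(\rho)+\sigma^2K,\qquad F_d(x)=f_d(p_d+x)-f_d(p_d)=\sum_{k\ge1}a_{dk}x^k.\tag{3}$$

Here $K$ and $F$ act componentwise. Away from $\tau=0$,

$$\theta^2\rho''=\rho-MF(\rho).\tag{4}$$

We treat $\theta$ and $F'$ as diagonal matrices and put $\bar\theta=\max_c\theta_c$. All $a_{dk}$ are nonnegative, all $a_{d1}$ are positive, and $a_{dk}>0$ for some $d$ and some $k\ge2$. The function $F_d(x)/x$ is continuous and positive for $|x|\le\rho_d(0)$.

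Finally, write $\rho_c(\tau)=\int e^{i\omega\tau}S_c(d\omega)$. By the linear terms of Eq. (3) and irreducibility, the measures $S_c$ have the same null sets.

***Two kinds of positivity.***— The first part of the proof uses a linear operator that preserves positivity both in time and in frequency.

A *potential* is a matrix $W(\tau)$ of bounded, continuous, nonnegative functions. Put $\mathcal A_W\psi=K*(W\psi)$, and let

$$\gamma(W)=\lim_{n\to\infty}\|\mathcal A_W^n\mathbf 1\|_\infty^{1/n}$$

be the spectral radius of this operator on bounded functions. Call $W$ *doubly positive* if also $W\succeq0$. In that case $\mathcal A_W^n\mathbf1$ is positive definite and is largest at $\tau=0$. Hence $\gamma$ is monotone for the order $\succeq$ on doubly positive potentials.

**Lemma.** *Let $W$ be doubly positive and bounded below by a positive multiple of $M$.*

*(a) Suppose $\psi\succeq0$, $\mathcal A_W\psi\preceq\psi$, and $0$ lies in the support of the spectral measure of each $\psi_d$. Then $\gamma(W)\le1$.*

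*(b) If $\gamma(W)\ge1$ and $V$ is a potential with $V(0)\neq0$, then $\gamma(W+V)>1$.*

Part (b) is an analogue, for operators that need not be self-adjoint, of the fact that an arbitrarily weak well binds a particle in one dimension [11].

*Proof.* Apply $\mathcal A_W^n$ to the function $e^{i\omega\tau}$ placed in component $d$. Let $Z^n_{cd}(\omega)$ be component $c$ of the result at $\tau=0$. Expand each entry of $W$ in its spectral measure. This expresses $Z^n_{cd}(\omega)$ as an integral, against a positive measure independent of $\omega$, of products of $n$ factors of the form $[1+\theta_a^2(\omega+\nu)^2]^{-1}$. The logarithm of each factor is $\bar\theta$-Lipschitz in $\omega$, so

$$Z^n_{cd}(\omega)\ge e^{-\bar\theta n|\omega|}Z^n_{cd}(0).\tag{5}$$

Also $\|\mathcal A_W^n\|=\max_c\sum_dZ^n_{cd}(0)$.

(a) Let $P_d$ be the spectral measure of $\psi_d$. Evaluating $\mathcal A_W^n\psi\preceq\psi$ at zero gives $\sum_d\int Z^n_{cd}\,dP_d\le\psi_c(0)$. Each $P_d$ gives positive mass to $[-\delta,\delta]$. By Eq. (5), $\gamma(W)\le e^{\bar\theta\delta}$ for every $\delta>0$.

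(b) Let $\chi$ have all components equal to $(1-|\tau|)_+$. Its Fourier transform is nonnegative, and positive near zero. Since $\|\mathcal A_W^n\|\ge1$, Eq. (5) gives

$$\sum_c(\mathcal A_W^n\chi)_c(0)\ge\frac{\text{const}}n .$$

Thus some component of $\sum_n\mathcal A_W^n\chi$ diverges at zero. The bound $K_c(\tau-t)\ge e^{-|\tau|/\theta_c}K_c(t)$ makes the divergence locally uniform in $\tau$. Irreducibility spreads it to all components.

The function $\mathcal A_V\chi$ has a strictly positive component. Hence $\sum_{j<D}\mathcal A_W^j\mathcal A_V\chi$ dominates a positive multiple of $\chi$, and $\sum_n\mathcal A_W^n\mathcal A_V\chi$ diverges in the same way. We can therefore choose $n_0$ and $z>1$ such that

$$Q=\sum_{n=0}^{n_0}z^{-n-1}\mathcal A_W^n\mathcal A_V\qquad\text{satisfies}\qquad Q\chi\ge\chi.$$

Each word in $\mathcal A_W,\mathcal A_V$ occurs at most once among the powers of $Q$. So $\sum_nz^{-n}\mathcal A_{W+V}^n\chi\ge\sum_jQ^j\chi$ diverges, and $\gamma(W+V)\ge z$. ∎

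***Absence of spectral lines.***— Fix an irregular state. We show that $\rho$ decays exponentially. For real $u$ with $0\preceq u\preceq\rho$, define

$$W(u)_{cd}=M_{cd}\frac{F_d(u_d)}{u_d}=M_{cd}\sum_{k\ge1}a_{dk}u_d^{\,k-1}.$$

These potentials satisfy the hypothesis of the Lemma. Put $B=W(0)=MF'(0)$.

*Step 1: $\gamma(W(\rho))\le1$.* The common support $\Sigma$ of the $S_c$ is closed, symmetric and uncountable. By Eq. (3) it contains all sums of $k$ of its elements, for some $k\ge2$. If $k$ is even, then $0\in\Sigma$. If $k$ is odd, $\Sigma$ is invariant under translation by differences of its elements. These can be arbitrarily small, so $\Sigma=\mathbb R$. Equation (3) gives $\mathcal A_{W(\rho)}\rho\preceq\rho$, and part (a) of the Lemma applies.

*Step 2: different kinds of spectrum cannot coexist.* Split $S=S^0+S^1$, where $S^1$ is either the atomless part or the absolutely continuous part. Split $\rho=\rho^0+\rho^1$ accordingly. We claim that

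$$S^1\ne0\quad\Longrightarrow\quad S^0=0\ \text{ and }\ \operatorname{spr}B<1,\tag{6}$$

where spr denotes the spectral radius.

Both classes of measures are preserved by convolution with any finite measure. Hence the noise term, and every term of $F(\rho^0+\rho^1)$ that contains $\rho^1$, contributes only to $S^1$. It follows that

$$\rho^0\preceq\mathcal A_{W(\rho^0)}\rho^0,\qquad \rho^1\succeq K*MF(\rho^1).\tag{7}$$

Choose $a_{dk}>0$ with $k\ge2$. All components of $\rho^1$ are nonzero, because the $S_c$ have the same null sets. There is a real function $\psi\neq0$ with $0\preceq\psi\preceq\rho^1_d$ and $\psi^{k-1}\ge0$. For odd $k$, take $\psi=\rho_d^1$. For even $k$, apply the second relation in (7) along a cycle from $d$ to $d$, keeping the term of order $k$ in the first step and the linear terms afterwards. This gives for $\psi$ a positive multiple of $(\rho_d^1)^k$ convolved with several of the $K_c$.

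Let $V_{cd}=M_{cd}a_{dk}\psi^{k-1}$ in the chosen column $d$, and let the other columns vanish. Then $V$ is doubly positive, $V(0)\ne0$, and $W(\rho)\succeq W(\rho^0)+V$. Step 1 gives $\gamma(W(\rho^0)+V)\le1$, so part (b) of the Lemma forces

$$\gamma(W(\rho^0))<1.$$

Iterating the first relation in (7) now gives $\rho^0(0)=0$. Since $W(\rho^0)\succeq B$, we also get $\operatorname{spr}B=\gamma(B)<1$. This proves (6).

The state is irregular, so (6) applies to the atomless part. Thus $S$ has no atoms and $\operatorname{spr}B<1$.

*Step 3: small solutions decay.* Let $v>0$ be the Perron vector of $B$, and put $\|x\|=\max_c|x_c|/v_c$. Choose $\beta<1$ and a small $\epsilon>0$ such that

$$MF'(\epsilon v)\,v\le\beta v.\tag{8}$$

Then $\|MF(x)\|\le\beta\|x\|$ whenever $\|x\|\le\epsilon$.

A solution $x$ of Eq. (4) with $\|x\|\le\epsilon$ on a half-line decays exponentially there. To see this on $[0,\infty)$, take $\kappa>0$ with $\bar\theta^2\kappa^2<1-\beta$, and let $h=\epsilon e^{-\kappa\tau}+\delta e^{\kappa\tau}$ with $\delta>0$. If $t=\sup\|x\|/h$ exceeded 1, it would be attained at an interior point, where $\pm x_c=tv_ch$ for some $c$. At that point $\pm x_c''\le\kappa^2tv_ch$. But Eq. (4) gives $\pm\theta_c^2x_c''\ge(1-\beta)tv_ch$, a contradiction. Now let $\delta\to0$.

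*Step 4: $\rho$ is eventually small.* Suppose that $\|\rho(\tau)\|\ge\epsilon$ for arbitrarily large $\tau$. By Wiener's theorem, the Fourier transform of an atomless measure has mean square zero [12]. Since $\rho$ is uniformly continuous, there are times $\tau_j\to\infty$ with $\|\rho(\tau_j)\|=\epsilon$, preceded by intervals of length tending to infinity on which $\|\rho\|<\epsilon$.

We take a limit of translates, as in Helson's translation lemma [12]. Along a subsequence, $e^{i\omega\tau_j}$ has a weak-* limit $\eta_c$ in each $L^\infty(S_c)$. Then

$$\rho_c(\tau_j+\tau)\longrightarrow x_c(\tau)=\int e^{i\omega\tau}\eta_c(\omega)\,S_c(d\omega).$$

The limit $x$ is nonzero and solves Eq. (3) without the noise term. It satisfies $\|x\|\le\epsilon$ on $(-\infty,0]$. By Step 3 and Eq. (4), $x$ and its first two derivatives decay exponentially at $-\infty$. Multiplying by a smooth cutoff shows that $x_c$ agrees on a half-line with the Fourier transform of an integrable function.

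The theorem of F. and M. Riesz states that a finite complex measure whose Fourier transform vanishes on a half-line is absolutely continuous [12]. Hence each $\eta_cS_c$ is absolutely continuous, and $S$ has a nonzero absolutely continuous part. By (6), all of $S$ is absolutely continuous. The Riemann–Lebesgue lemma then gives $\rho\to0$, contrary to our supposition.

So $\|\rho\|\le\epsilon$ on some half-line $[L,\infty)$, and $\rho$ decays exponentially by Step 3. In particular $|\rho_c(\tau)|<\rho_c(0)$ for $\tau\ne0$, and $\rho$ is smooth away from zero.

***Absence of spectral peaks.***— We complete the proof of Theorem 1 by showing that $\rho$ is nonnegative, then decreasing, and finally completely monotone as a function of $\tau^2$.

*Step 5: $\rho\ge0$.* Write $\rho=\rho^+-\rho^-$ and $\mathcal A=\mathcal A_{W(\rho)}$. Suppose that $\rho^-\neq0$. For small $\delta>0$, the function $\psi=(\rho^--\delta v)_+$ is nonzero and has compact support. Wherever $\psi_c>0$, Eq. (3) gives

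$$(\mathcal A\psi-\psi)_c\ge\big(\mathcal A\rho^++\delta(v-\mathcal Av)\big)_c .$$

Here $\mathcal A\rho^+>0$ everywhere, and $v-\mathcal Av\to v-Bv>0$ at infinity. So the right side is positive everywhere when $\delta$ is small. By compactness $\mathcal A\psi\ge z\psi$ for some $z>1$, which contradicts Step 1.

*Step 6: $\rho'<0$ on $(0,\infty)$.* We use the method of moving planes in its integral form [13]. For $\lambda\ge0$ and $\tau>\lambda$, let $y^\lambda(\tau)=\rho(2\lambda-\tau)-\rho(\tau)$. Since $K(2\lambda-\tau)\ge K(\tau)$, Eq. (3) gives

$$y^\lambda(\tau)\ge\int_\lambda^\infty\big[K(\tau-t)-K(\tau+t-2\lambda)\big]\,M\big[F(\rho(2\lambda-t))-F(\rho(t))\big]\,dt.\tag{9}$$

The first bracket is positive and at most $K(\tau-t)$. Each $F_d$ is increasing and convex on $[0,\rho_d(0)]$, so the second bracket is at least $-F'(\rho(t))(y^\lambda)^-(t)$.

Let $E_\lambda$ be the set of $t\in(\lambda,L)$ at which some component of $y^\lambda$ is negative. Using Eq. (8) for $t\geq L$, we obtain

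$$\sup\|(y^\lambda)^-\|\le\big(\beta+A|E_\lambda|\big)\sup\|(y^\lambda)^-\|,\tag{10}$$

where $A$ is uniform for $\lambda$ bounded away from zero. In particular $y^\lambda\ge0$ for $\lambda\ge L$.

Let $\lambda_0\geq0$ be the least number such that $y^\lambda\ge0$ for all $\lambda\ge\lambda_0$. Suppose that $\lambda_0>0$. Then $y^{\lambda_0}(2\lambda_0)=\rho(0)-\rho(2\lambda_0)>0$, and Eq. (9) makes $y^{\lambda_0}$ positive on all of $(\lambda_0,\infty)$. Hence $|E_\lambda|\to0$ as $\lambda\uparrow\lambda_0$. Equation (10) then contradicts the minimality of $\lambda_0$.

Thus $\lambda_0=0$, and $w_1=-\rho'$ is nonnegative on $(0,\infty)$. Differentiating Eq. (4) gives $\theta^2w_1''\le w_1$. No component of $w_1$ vanishes identically, so $w_1>0$ by the strong maximum principle.

*Step 7: all higher derivatives.* On $(0,\infty)$ define

$$\mathcal D=-\frac1\tau\frac d{d\tau},\qquad w_n=\tau^n\mathcal D^n\rho,\qquad \mathcal L_n=\theta^2\Big(-\frac{d^2}{d\tau^2}+\frac{n(n-1)}{\tau^2}\Big)+1-MF'(\rho).$$

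Apply $\mathcal D^n$ to Eq. (4) and use the identity $\mathcal D^n\partial_\tau^2=(\partial_\tau^2+2n\tau^{-1}\partial_\tau)\mathcal D^n$. The result is

$$\mathcal L_nw_n=\tau^nM\big[\mathcal D^nF(\rho)-F'(\rho)\mathcal D^n\rho\big].\tag{11}$$

The bracket vanishes for $n=1$. For $n\geq2$ the chain rule writes it as a sum of terms $F^{(m)}(\rho)\prod_i\mathcal D^{j_i}\rho$, with positive coefficients and $1\le j_i<n$. All $F^{(m)}(\rho)$ are nonnegative by Step 5.

We prove $w_n\ge0$ by induction. Let $n\ge2$ and assume the claim for smaller indices. Then

$$\mathcal L_nw_n\ge0,\qquad \mathcal L_nw_1=\theta^2n(n-1)\tau^{-2}w_1>0 .$$

The term $n(n-1)/\tau^2$ acts as a centrifugal barrier. A similar comparison with the translation mode handles higher angular momenta in the stability theory of solitons [14]. To apply a maximum principle we need the behavior of $w_n$ at both ends.

We have $w_n=\sum_{j=1}^nc_{nj}\tau^{j-n}\rho^{(j)}$ for constants $c_{nj}$, with $c_{n1}=-(2n-3)!!$. All derivatives of $\rho$ vanish at infinity by Eq. (4), so $w_n\to0$ there.

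As $\tau\downarrow0$, $\rho''$ is bounded. If $\sigma_c>0$, then $\rho_c'(0^+)<0$, and we put $\ell_c=1$. Otherwise $\rho_c'(0)=0$ and $\rho_c''(0)=-\int\omega^2dS_c<0$, and we put $\ell_c=2$. In both cases $\rho_c(0)-\rho_c(\tau)\asymp\tau^{\ell_c}$ and $\rho_c'=O(\tau^{\ell_c-1})$. Cauchy's estimate gives $F_c^{(m)}(\rho_c)=O(\tau^{-m\ell_c})$.

If $\rho_c^{(i)}=O(\tau^{\ell_c-i})$ for $1\le i\le j$, the chain rule gives $[F(\rho)]^{(j)}=O(\tau^{-j})$. Equation (4) then gives $\rho^{(j+2)}=O(\tau^{-j})$. By induction $\rho^{(j)}=O(\tau^{2-j})$ for all $j\ge2$. The term $j=1$ of $w_n$ is positive, so

$$w_n^-=O(\tau^{2-n}).$$

By convexity, $(\rho_c(0)-\rho_c)F_c'(\rho_c)\le F_c(\rho_c(0))-F_c(\rho_c)\to0$. Hence also $F'(\rho)=o(\tau^{-2})$.

Choose a smooth positive function $b$ that equals $\tau^{3/2-n}v$ near zero and $v$ for large $\tau$. Near zero,

$$(\mathcal L_nb)_c=\big[\theta_c^2(n-\tfrac34)+o(1)\big]\tau^{-2}b_c>0.$$

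For large $\tau$, $\mathcal L_nb>0$ by Eq. (8). So for a large constant $A$, the function $h=b+Aw_1$ satisfies $\mathcal L_nh>0$ everywhere. Moreover $w_n^-/h\to0$ at both ends, in each component.

If $w_n$ took a negative value, there would be $t>0$ such that $y=w_n+th$ is nonnegative and $y_c(\tau_0)=0$ for some $c$ and $\tau_0>0$. At that point

$$(\mathcal L_ny)_c=-\theta_c^2y_c''-(MF'(\rho)y)_c\le0,$$

which contradicts $\mathcal L_ny>0$. This completes the induction.

Since $\mathcal D=-d/d(\tau^2/2)$, each $\rho_c$ is a completely monotone function of $\tau^2/2$. By Bernstein's theorem such a function is the Laplace transform of a positive measure on $[0,\infty)$ [15]. The measure is finite because $\rho_c$ is bounded, and it has no atom at zero because $\rho_c\to0$. This is Eq. (2). The form (2) is preserved by products and convergent positive sums, so it also holds for $C_c=f_c(p_c)+F_c(\rho_c)$. Theorem 1 is proved. ∎

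***The critical point.***— The threshold $\Lambda_1=1$ was located in [1] from the instability of the silent state. Theorem 1 lets us construct a decaying solution everywhere above it, without a conserved energy.

**Theorem 2.** *Consider the standard model with $M$ irreducible. If $\Lambda_1\le1$, the only state is $\Delta=0$. If $\Lambda_1>1$, an irregular state exists. More precisely, states exist when white noise of amplitude $\sigma>0$ is added to every type. They have locally uniform limit points as $\sigma\to0$, and every such limit point is an irregular state.*

*Proof.* Write $f(x;q)$ for the function $f_d$ belonging to tanh at variance $q$. Both $f$ and $f'=\partial_xf=\langle\phi'\phi'\rangle$ are jointly continuous on $|x|\le q$, with $f'(0;0)=1$.

Without noise, Eq. (1) gives $q\le MC(0)$, and $C_d(0)<q_d$ whenever $q_d>0$. Pairing with the left Perron vector shows that $q\ne0$ requires $\Lambda_1>1$.

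Now let $\Lambda_1>1$. Because $|C_d|\le1$, the right side of Eq. (1) is bounded and Lipschitz, uniformly in $\Delta$ and for bounded $\sigma$. The real positive definite functions with these bounds form a convex set that is compact for locally uniform convergence. The right side of Eq. (1) maps this set continuously into itself. The Schauder–Tychonoff theorem gives a state for each $\sigma>0$, and compactness gives limit points, which solve the noiseless equation.

The noisy states are irregular, so Theorem 1 applies to them. We claim that every irregular state, with or without noise, satisfies

$$\operatorname{spr}U(\tau)\le1+\frac{\pi^2}{\tau^2}\quad(\tau>0),\qquad U(\tau)_{cd}=M_{cd}\,f'(\Delta_d(\tau);q_d).\tag{12}$$

Indeed, $U$ is nonincreasing, so $-w_1''+w_1\ge U(\tau)w_1$ on $(0,\tau)$. Pairing with the left Perron vector of $U(\tau)$ gives a positive scalar function $y$ with $-y''\ge(\operatorname{spr}U(\tau)-1)y$ on that interval. Sturm's comparison theorem yields Eq. (12).

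A limit point is nonincreasing on $[0,\infty)$ and inherits Eq. (12). If it were almost periodic, it would be a constant $q=Mf(q;q)$, and Eq. (12) would give $\operatorname{spr}U\le1$. If $q=0$, then $U=M$, which is impossible. Otherwise $q>0$ by irreducibility. Strict convexity of $f(\cdot\,;q_d)$ on $[0,q_d]$ then gives $Uq>Mf(q;q)=q$, which is also impossible. ∎

The almost periodic states are thus never limits of weakly noisy ones.

Every irregular state of the standard model also meets the usual mean-field criterion for a positive Lyapunov exponent [2,6], which in our notation reads $\gamma(U)>1$. We have $\gamma(W(\Delta))\ge1$ because $\mathcal A_{W(\Delta)}\Delta=\Delta$, and part (b) of the Lemma applies with $V=U-W(\Delta)$.

***Autocorrelation modes.***— We next show that the conclusion of Theorem 1 is sharp. Call $r(\tau)=\int e^{-\tau^2/2T^2}\mu(dT)$ a *Gaussian mixture* if $\mu$ is a probability measure on $(0,\infty)$.

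**Theorem 3.** *Let $r_1,\dots,r_n$ be Gaussian mixtures, and let $g>1$ and $\varepsilon>0$. There are a time scale $T_0$ and a standard model with strictly positive $M$ that have the following properties. One eigenvalue of $M$ is within $\varepsilon$ of $g^2$, and all others are within $\varepsilon$ of zero. There are types $c_1,\dots,c_n$ such that in every irregular state*

$$\sup_\tau\Big|\frac{\Delta_{c_i}(T_0\tau)}{\Delta_{c_i}(0)}-r_i(\tau)\Big|\le\varepsilon,\qquad i=1,\dots,n.$$

*The number of types depends on the $r_i$, on $g$ and on $\varepsilon$.*

*Proof.* We use one chaotic source, followed by a chain of nearly linear types that is read out at several positions.

A single type with gain $g$ has exactly one irregular state. It has one by Theorem 2. For uniqueness, multiply Eq. (4) by $\Delta'$ and integrate over $(0,\infty)$. This gives the familiar condition [4]

$$\frac1{2g^2}=\operatorname{Var}\big[q^{-1}\log\cosh(\sqrt q\,|Z|)\big],$$

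with $Z$ standard normal. The derivative of the bracket with respect to $|Z|$ is $\tanh(\sqrt q|Z|)/\sqrt q$, which is positive and strictly decreasing in $q$. So the variance is strictly decreasing, and $q$ is determined. Equation (4) with $\Delta'(0)=0$ then determines $\Delta$. Let $C_*$ be the rate autocorrelation of this state.

By Theorem 1, the Fourier transform $\widehat C_*$ is bounded, continuous and positive. The function $R_j=K^{*(j+1)}*C_*$ has spectrum $(1+\omega^2)^{-j-1}\widehat C_*(\omega)$. Fix $T$, take $j=\lceil T^2T_0^2/2\rceil$, and substitute $\omega=\nu/T_0$. Dominated convergence gives

$$R_j(T_0\tau)/R_j(0)\longrightarrow e^{-\tau^2/2T^2}$$

uniformly in $\tau$ as $T_0\to\infty$. Every Gaussian mixture is a uniform limit of finite ones. We can therefore fix $T_0$, an integer $m$ and weights $\pi_{ij}\ge0$ such that $\sum_{j=1}^m\pi_{ij}R_j(T_0\tau)$ equals 1 at zero and is uniformly within $\varepsilon/2$ of $r_i$.

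Take types $0,1,\dots,m,c_1,\dots,c_n$. Define a matrix $P$ by

$$P_{00}=g^2,\qquad P_{j,j-1}=1,\qquad P_{c_ij}=\pi_{ij}\qquad(1\le j\le m),$$

with all other entries zero. For $\delta>0$, put $k_0=1$ and $k_c=\delta$ for $c\ne0$, and set

$$M_{cd}=k_c(P_{cd}+\delta)/k_d .$$

This matrix is positive. As $\delta\to0$ its eigenvalues tend to those of $P$, namely $g^2,0,\dots,0$.

For each $\delta$ take any irregular state, and put $\tilde\Delta_c=\Delta_c/k_c$ and $\tilde C_c=C_c/k_c$. Then

$$\tilde\Delta_c=K*\sum_d(P_{cd}+\delta)\,\tilde C_d.\tag{13}$$

We have $\tilde C_0(0)\le1$, and $\tilde C_d(0)\le\tilde\Delta_d(0)$ for all $d$. The restriction of $P$ to the types other than 0 is nilpotent. Hence all $\tilde\Delta_c(0)$ stay bounded as $\delta\to0$. Since $|\tanh x-x|\le|x|^3/3$, it follows that $\tilde C_d-\tilde\Delta_d=O(\delta)$ uniformly in $\tau$ for $d\ne0$.

The functions $\Delta_0$ are uniformly bounded and Lipschitz. Each limit point is a state of the single-type model and is nonincreasing on $[0,\infty)$. It satisfies Eq. (12) for that model, because a diagonal entry of a nonnegative matrix is at most its spectral radius. As in the proof of Theorem 2, the limit is irregular. So $C_0\to C_*$ locally uniformly.

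The convergence is in fact uniform, since these functions are nonnegative and nonincreasing and $C_*$ vanishes at infinity. Following Eq. (13) along the chain gives $\tilde\Delta_{c_i}\to\sum_j\pi_{ij}R_j$ uniformly. The states were chosen arbitrarily, so every sufficiently small $\delta$ works. ∎

Complete monotonicity is preserved under limits, so Theorems 1 and 3 combine into a characterization. *A function is a uniform limit of normalized, time-rescaled autocorrelations of irregular states of irreducible standard models if and only if it is a Gaussian mixture.*

In [1] the autocorrelation vector was predicted to lie in the span of the $D^\star$ eigenvectors of $M$ whose eigenvalues have real part above 1. For $D^\star=1$ all types would then share one shape. Theorem 3 shows that this cannot hold for all $M$. Networks with $D^\star=1$ can display any number of linearly independent shapes at once.

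***Universality.***— Theorem 1 requires neither smoothness nor saturation. It applies to threshold-linear, power-law and step transfer functions, which may differ between types.

Three further ingredients leave the form of Eq. (1) unchanged. First, when the population means are constant in time, nonzero mean weights only shift the argument of each $\phi_d$. The theorem therefore covers the stationary mean-field states of excitatory–inhibitory networks such as those of [6], provided their variance matrix is irreducible. Second, a first-order synaptic filter on a pathway amounts to an auxiliary type with $\phi(x)=x$. Third, transmission delays cancel from stationary autocorrelations.

***Applications.***— The classification gives tests of this class of models that involve no fitted parameters. Let $r$ be the normalized fluctuating part of the activation or rate autocorrelation of any type in an irregular state. Then $r$ has no trough or side lobe, and Jensen's inequality gives

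$$r(a\tau)\ge r(\tau)^{a^2}\qquad(a\ge1).$$

By Theorem 3 the exponent cannot be improved. On the other hand, the power laws $(1+\tau^2)^{-a}$ with $a>0$ and the stretched exponentials $e^{-|\tau|^a}$ with $0<a\le2$ are Gaussian mixtures, so cell types can approximate all of them. A small hyper-excitable group, as proposed in [1], can make a silent network chaotic, but it cannot give a stationary chaotic state a preferred nonzero frequency.

A peak in the spectrum of an irregularly active neuron thus requires something outside our assumptions. Known examples are resonant single-neuron dynamics [9] and periodic external drive [16].

We have not addressed the uniqueness of irregular states for $D>1$, the convergence of a network to stationarity, or finite-size fluctuations of population averages. Collective oscillations in which the mean-field statistics themselves depend on time also lie outside Eq. (1).
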